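\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\RR}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Sharp backward error analysis and long-time accuracy of a space-time finite element method for neural fields with transmission delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
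\maketitle

\begin{abstract}
We study what the space-time finite element method of Polner, van der Vegt and van Gils (dGcG-FEM) computes over long times. The firing rate is analytic, the time step $k$ is constant and the spatial integrals are exact. The connectivity and the delay are arbitrary continuous functions. On fine meshes, after a change of variables and an exponentially decaying transient, every numerical solution satisfies an autonomous retarded equation with fading memory up to a remainder $O(e^{-2\pi\rho/k})$. Here $\rho$ is any number below the width of analyticity of the bounded entire solutions of the neural field. An example without delay shows that the constant $2\pi$ cannot be increased, for any polynomial degree $q$ in time. If the time integrals are exact, the modified equation differs from the neural field by $O(k^{2q+1})$ plus the spatial error, and its leading term is explicit. No relation between $k$ and the delays is required. Near a linearly stable periodic orbit we deduce an error bound for all times and, with exact time integrals, order $2q+1$ for the computed period.

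\vspace*{.3cm}
\noindent\textit{Key words.} Neural fields, transmission delays, discontinuous Galerkin, backward error analysis, superconvergence, periodic orbits

\vspace*{.3cm}
\noindent\textit{AMS subject classifications.} 65M60, 65M15, 65R20, 37M05, 34K33, 92C20
\end{abstract}

\section{Introduction}
Neural fields with delays are often simulated in order to find their rhythms, and such simulations run over many periods. This work asks what a time-stepping method computes on that time scale. Polner, van der Vegt and van Gils \cite{PVG} introduced a finite element method for these equations that is discontinuous, of degree $q$, in time and continuous in space. They chose it for its expected long-time accuracy, and used it to follow oscillations created by a Hopf bifurcation or by a local change of the connectivity. Their error estimate has order $q+1$ in time and concerns a finite interval, as do those for the related schemes in \cite{Av}, \cite{LB}. For a constant delay $\tau$ they observed a higher order only when $\tau/k$ is an integer. A space-dependent delay cannot be aligned with the mesh in this way.

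For analytic ordinary differential equations the question is answered by backward error analysis: a one-step method follows a modified differential equation up to $O(e^{-c/k})$, see \cite{Ne}, \cite{BG}, \cite{HL}, \cite{GV}. In that setting the exponent has been related to the flow in complex time \cite{Tr}, \cite{Mo}. There is a version for parabolic equations in \cite{Ma}. The closest results for delay equations are the following. In 't Hout and Lubich \cite{iHL} proved that Runge--Kutta discretizations with a constant delay have attracting invariant curves near stable periodic orbits. Li and Zhang \cite{LZ} proved superconvergence of the discontinuous Galerkin method for linear delay equations. Sanz-Serna and Zhu \cite{SZ} averaged rapidly forced delay equations to any finite order when the delay is a multiple of the forcing period. We know of no published backward error analysis of exponential accuracy for discretized delay equations.

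There are three obstacles. A delay equation has no flow in complex time. The delay term samples the numerical solution in the interior of earlier steps, where its order is only $q+1$. Finally, the modified equation should again be retarded and should not contain derivatives of the unknown on its right-hand side.

We assume an analytic firing rate, continuous connectivity and delay, a constant time step, exact spatial integration and a spatial projection that is stable in the maximum norm. We prove the following results.
\begin{enumerate}
\item After a change of variables and a transient, the method solves an autonomous retarded equation with exponentially fading memory up to $O(e^{-2\pi\rho/k})$. Here $\rho$ is any number below the width of analyticity of an invariant set that the numerical solution follows. On fine meshes, every numerical solution eventually follows the set of all bounded entire solutions (Theorem \ref{t:main}).
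\item With exact time integration, the temporal part of the modification has size $k^{2q+1}$, and its leading term has the same form for every delay function. With quadrature in time we obtain the size $k^{q+1}$.
\item Near a linearly stable periodic orbit, the numerical solution is quasi-periodic up to a transient and an exponentially slow drift. Its period has the order stated in item 2, with an explicit error constant if the time integration is exact (Theorem \ref{t:per}).
\item For every $q$, the constant $2\pi$ is optimal, already for a field without delay (Theorem \ref{t:sharp}).
\end{enumerate}

Several ideas are borrowed. Viewing a discretization as rapid forcing goes back to \cite{Ne}, \cite{FS}, and measuring order up to a change of variables goes back to Butcher \cite{Bu}. The analyticity of bounded entire solutions of delay equations is due to Nussbaum \cite{Nu}. Our use of potential theory in a parameter is in the spirit of \cite{PM}. The main device of this article is to treat all translates of the time mesh at once and to separate the scales by a single Gaussian filter, whose width does not depend on $k$. No series has to be truncated. The remainder is an error of the trapezoidal rule, which explains the constant $2\pi$.

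The article is organized as follows. Section \ref{s:model} describes the model. Section \ref{s:method} recalls the method and studies averages over the position of the mesh. Section \ref{s:bea} contains the backward error analysis. Periodic solutions are treated in Section \ref{s:per} and optimality in Section \ref{s:sharp}.

\section{Neural fields with analytic firing rate}\label{s:model}
Let $\Omega\subset\R^d$ be a bounded domain, $\alpha>0$ and $J,\tau\in C(\bar\Omega\times\bar\Omega)$, with $0\le\tau\le\tau_{max}$. The neural field equation is
\begin{equation}\label{NF}
u'=f(u):=-\alpha u+KS(u),
\end{equation}
where the prime denotes the time derivative and
\[
(K\varphi)(t,x)=\int_\Omega J(x,x')\,\varphi(t-\tau(x,x'),x')\,dx' .
\]
A real history $u_0\in C([-\tau_{max},0]\times\bar\Omega)$ determines a unique solution for $t\geq0$, see \cite{vG}. We make the following assumption.

\medskip
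\noindent{\bf (H1)} The firing rate $S$ is real on $\R$ and holomorphic on an open set $D\subset\C$. This set contains a strip $|\im z|<s_0$ on which $S$ is bounded.
\medskip

For the logistic function used in \cite{PVG}, $D$ is the complement of its poles.

Let $Y$ and $\B$ be the spaces of bounded complex Borel functions on $\bar\Omega$ and on $\R\times\bar\Omega$. The symbol $\|\cdot\|$ always denotes the supremum norm in all free variables. Differential equations are understood in integrated form, for each $x$. The state at time $t$ is $v_t(s)=v(t+s)$, $s\le0$.

Let $\A$ be the set of real bounded continuous solutions of \eqref{NF} on the whole time axis. They satisfy $\|u\|\le\alpha^{-1}\|K\|\sup_\R|S|$. We call a nonempty set $\K\subset\A$ \emph{invariant} if it is closed under time shifts. Its \emph{width of analyticity} $\rho(\K)$ is the supremum of all $\rho$ such that the functions $u\in\K$ extend holomorphically to $|\im t|<\rho$, with all values $u(t,x)$ in one compact subset of $D$. We will see that $\rho(\K)\ge\rho(\A)>0$.

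\section{The dGcG method on all translates of a mesh}\label{s:method}
\subsection{The discretization}
Let $t_n=nk$ and $I_n=(t_{n-1},t_n]$. Let $W_h\subset C(\bar\Omega)$ be a finite element space of degree $r$, with $L^2$-projection $P_h$. The numerical solution $u_h$ equals $u_0$ for $t\le0$. On $I_n$ it is a polynomial of degree $q\geq0$ with values in $W_h$, and
\begin{equation}\label{dG}
\int_{I_n}(u_h'+\alpha u_h,\chi)\,dt+\bigl(u_h(t_{n-1}^+)-u_h(t_{n-1}),\chi(t_{n-1}^+)\bigr)
=\int_{I_n}(QKS(u_h),\chi)\,dt
\end{equation}
for all such polynomials $\chi$. Here $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. Exact time integration, as in the analysis in \cite{PVG}, corresponds to $Q=I$. We also allow a fixed quadrature rule with nodes in $I_n$ that is exact for degree $2q$. In that case $Qg$ is the polynomial of degree $q$ on $I_n$ for which $\int_{I_n}\chi\,Qg\,dt$ is the quadrature sum of $\chi g$, for all $\chi$ of degree $q$. In both cases $Q$ is bounded uniformly in $k$ and reproduces polynomials of degree $q$.

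\medskip
\noindent{\bf (H2)} The projections $P_h$ are uniformly bounded on $Y$, and $\|P_h\varphi-\varphi\|\to0$ as $h\to0$ for each $\varphi\in C(\bar\Omega)$.
\medskip

This holds for the usual spaces on quasi-uniform meshes \cite{DDW}. We include $h=0$, meaning $P_h=I$. Put $f_h(v)=-\alpha v+P_hKS(v)$. Fix an integer $m\ge\max(2q+2,r+1)$ and measure the spatial error by
\[
\eta_h=\sup\bigl\{\|(I-P_h)K\varphi\| : \varphi\in C^m(\R;Y),\ \|\partial_t^j\varphi\|\le1\text{ for }0\le j\le m\bigr\}.
\]
The functions $K\varphi$ are equicontinuous, so $\eta_h\to0$. If $J$ and $\tau$ are of class $C^{r+1}$, the usual interpolation estimate gives $\eta_h=O(h^{r+1})$. We set
\begin{equation}\label{eps}
\eps=k^{2q+1}+\eta_h\quad\text{if }Q=I,\qquad \eps=k^{q+1}+\eta_h\quad\text{otherwise}.
\end{equation}
Constants never depend on $k$, $h$ or $t$.

Let $\Pi$ be the standard projection of the discontinuous Galerkin method \cite{Th}. On $I_n$, the function $\Pi y$ is the polynomial of degree $q$ that agrees with $y$ at $t_n$ and has the same moments up to degree $q-1$. It is bounded uniformly in $k$, and $\|\Pi y-y\|\le Ck^j\|y^{(j)}\|$ for $j\le q+1$.

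\begin{prop}\label{p:y}
Let $\|u_0\|\le R_0$. For small $k$, \eqref{dG} has a unique solution. There is a real $y\in\B$ with $\|y\|+\|y'\|\le C(R_0)$ such that
\begin{equation}\label{yeq}
u_h=\Pi y\quad(t>0),\qquad y'=Qf_h(\Pi y)\quad(t>\tau_{max}+k).
\end{equation}
\end{prop}
\begin{proof}
Put $y(t)=P_hu_0(0)+\int_0^tQf_h(u_h)\,ds$ for $t\geq0$, and $y(t)=y(0)$ for $t<0$. Test functions that are constant in time give $u_h(t_n)=y(t_n)$ for $n\geq1$. Integration by parts then gives $\int_{I_n}(u_h-y,\chi')\,dt=0$. The argument can be reversed, so \eqref{dG} is equivalent to $u_h=\Pi y$. On each step this is a fixed point problem with Lipschitz constant $O(k)$.

Since $S$ is bounded, $\|u_h-y(t_{n-1})\|\le Ck(1+\|y(t_{n-1})\|)$ on $I_n$. Hence
\[
\|y(t_n)\|\le(1-\alpha k+Ck^2)\|y(t_{n-1})\|+Ck,
\]
and the bounds follow.
\end{proof}

We say that $u_h$ is \emph{$\delta$-close to $\K$ after $t_*$}, where $t_*>1/\delta$, if for every $t\ge t_*$ there is a $u\in\K$ with $\|u_h(t+s)-u(s)\|\le\delta$ for $|s|\le1/\delta$.

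\begin{prop}\label{p:conv}
{\rm(a)} As $k,h\to0$, $u_h$ converges to the exact solution, uniformly on bounded time intervals and for $u_0$ in compact sets.

{\rm(b)} Given $\delta$ and $R_0$, there is a $t_*$ such that, for small $k$ and $h$, every numerical solution with $\|u_0\|\le R_0$ is $\delta$-close to $\A$ after $t_*$.
\end{prop}
\begin{proof}
Let $v$ range over a bounded set of real functions with a common modulus of continuity in $t$. Then $KS(v)$ is equicontinuous in $(t,x)$. Hence $\Pi v-v\to0$ and $Qf_h(v)-f(v)\to0$ uniformly.

For (a), this gives $y'-u'=Q(f_h(u_h)-f_h(u))+o(1)$ and $u_h-u=\Pi(y-u)+o(1)$. The discrete Gr\"onwall inequality applies.

For (b), take any sequence of numerical solutions with $k,h\to0$ and any times $t\to\infty$. By \eqref{yeq}, $y'=f(y)+o(1)$ on $[\tau_{max}+1,\infty)$. Therefore
\[
y(t+s)=\int_{\tau_{max}+1}^{t+s}e^{-\alpha(t+s-s')}KS(y)(s')\,ds'+o(1),
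\]
locally uniformly in $s$. The integrals are equicontinuous in $(s,x)$. A subsequence of $y(t+\cdot)$ thus converges locally uniformly, and its limit lies in $\A$. Since $u_h-y=O(k)$, no sequence of counterexamples to (b) exists.
\end{proof}

\subsection{How to average over the position of the mesh?}
Let $\B^\sharp$ be the space of bounded Borel functions $g(t,\theta,x)$ that are $k$-periodic in $\theta$. We suppress $x$ and identify $\B$ with the functions that do not depend on $\theta$. The operators $\Pi$ and $Q$ act on $g(\cdot,\theta)$ \emph{using the mesh $\theta+k\mathbb Z$}. The map $f_h$ and convolutions in time act at fixed $\theta$. Define
\[
\av g(t)=\frac1k\int_0^kg(t,\theta)\,d\theta,\qquad(\T_ag)(t,\theta)=g(t+a,\theta+a).
\]
All these operations commute with $\T_a$ for every real $a$. This restores the time invariance that a single mesh destroys.

If $a\mapsto\T_ag$ is of class $C^j$, put $\partial g=\frac d{da}\T_ag|_{a=0}$ and $\|g\|_j=\max_{i\le j}\|\partial^ig\|$. On $\B$, $\partial$ is the time derivative. We let $\|g\|_0=\|g\|$ for every $g$. Finally, set
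\begin{equation}\label{cq}
B_q(s)=\frac{s^q(s-1)^{q+1}}{(2q+1)!},\qquad
c_q=-\int_0^1B_q\,ds=\frac{(-1)^q}2\Bigl(\frac{q!}{(2q+1)!}\Bigr)^2 .
\end{equation}

\begin{prop}\label{p:mean}
For $g\in\B^\sharp$ and $v\in\B$,
\begin{align}
\|\av{\Pi g-g}\|&\le Ck^q\|g\|_q,\label{mean1}\\
\|\av{\Pi v}-v-c_qk^{2q+1}v^{(2q+1)}\|&\le Ck^{2q+2}\|v\|_{2q+2}.\label{mean2}
\end{align}
\end{prop}
\begin{proof}
Let $Hg$ be the $q$-fold primitive of $g-\Pi g$, taken on each step from its left endpoint. By the moment conditions, the derivatives of $Hg$ of order less than $q$ also vanish at the right endpoint. Thus $\partial_t^qHg=g-\Pi g$ on $\R$ in the sense of distributions. The operator $H$ commutes with $\T_a$ and has norm $O(k^q)$. Hence
\[
\av{g-\Pi g}=\partial_t^q\av{Hg}=\av{H\partial^qg},
\]
which gives \eqref{mean1}.

The polynomial $B_q^{(q)}$ vanishes at $1$, is orthogonal on $(0,1)$ to polynomials of degree $q-1$, and has leading term $s^{q+1}/(q+1)!$. It is therefore the projection error of this monomial. Taylor's formula gives
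\[
(Hv^{(q)})(t,\theta)=k^{2q+1}B_q(s)v^{(2q+1)}(t)+O(k^{2q+2}\|v\|_{2q+2}),
\]
where $s\in(0,1]$ is the relative position of $t$ in its step. Averaging over $\theta$ is averaging over $s$, and \eqref{mean2} follows.
\end{proof}

For $\Lambda\ge1$, let $\M$ and $\N$ be the convolutions in time with
\[
\kappa(a)=\frac\Lambda{\sqrt{2\pi}}e^{-\Lambda^2a^2/2}\qquad\text{and}\qquad
\kappa_1(a)=1_{\{a>0\}}-\int_{-\infty}^a\kappa .
\]
Since $|\kappa_1(a)|\le\frac12e^{-\Lambda^2a^2/2}$, we have
\begin{equation}\label{MN}
\partial_t\N=\N\partial_t=I-\M,\qquad\int\kappa\,e^{\Lambda|a|}da\le3,\qquad\int|\kappa_1|\,e^{\Lambda|a|}da\le\frac4\Lambda .
\end{equation}

\begin{prop}\label{p:trap}
We have $\|\N(g-\av g)\|\le Ck\|g\|_1$. If $a\mapsto\T_ag$ extends holomorphically to $|\im a|<\rho$ with norm at most $A$, then
\begin{equation}\label{trap}
\|\M(g-\av g)\|\le\frac{2Ae^{\Lambda^2\rho^2/2}}{e^{2\pi\rho/k}-1}.
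\end{equation}
\end{prop}
\begin{proof}
Fix $t,\theta,x$ and put $\psi(a,s)=(\T_{-a}g)(t,\theta+s)$. This function is $k$-periodic in $s$ with mean $\av g(t-a)$, and $\psi(a,a)=g(t-a,\theta)$. Hence $\M(g-\av g)(t,\theta)$ equals
\[
\frac1k\int_0^k\Bigl[k\sum_{j\in\mathbb Z}\kappa(s+jk)\psi(s+jk,s)-\int_\R\kappa(a)\psi(a,s)\,da\Bigr]ds .
\]
The bracket is the error of the trapezoidal rule for $\kappa\psi(\cdot,s)$. Suppose that a function is holomorphic in $|\im a|<\rho$, tends to zero there uniformly at infinity, and has $L^1$-norm at most $A'$ on each horizontal line. Then its trapezoidal error is at most $2A'/(e^{2\pi\rho/k}-1)$, by \cite[Theorem 5.1]{TW}. Here we can take $A'=Ae^{\Lambda^2\rho^2/2}$, which proves \eqref{trap}.

The same formula holds for $\N$, with $\kappa_1$ in place of $\kappa$. The bracket is then bounded by $k$ times the total variation of $\kappa_1\psi(\cdot,s)$, and this variation is at most $C\|g\|_1$.
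\end{proof}

\section{Backward error analysis}\label{s:bea}
For $\gamma>0$, define a norm localized at time $t$ and a fading memory norm by
\[
|v|_t=\sup_{s\in\R}e^{-\gamma|t-s|}\|v(s)\|,\qquad|\varphi|_-=\sup_{s\le0}e^{\gamma s}\|\varphi(s)\| .
\]
We can now state the main result.

\begin{thm}\label{t:main}
Assume {\rm(H1)} and {\rm(H2)}. Then $\rho(\A)>0$. Let $\K\subset\A$ be invariant, $0<\rho<\rho(\K)$ and $R_0>0$. There are constants $\gamma,\delta,c,C>0$ such that, for all small $k$ and $h$, there exist
\begin{itemize}
\item a map $b$ from the real bounded Borel functions on $(-\infty,0]\times\bar\Omega$ to the real functions in $Y$, and
\item a map $\Psi:\B\to\B^\sharp$ that commutes with the shifts $\T_a$,
\end{itemize}
with the following properties.

\smallskip
{\rm(a)} With $\eps$ as in \eqref{eps},
\[
\|b(\varphi)\|\le C\eps,\qquad\|b(\varphi)-b(\tilde\varphi)\|\le C\eps^{1/2}|\varphi-\tilde\varphi|_- .
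\]
Moreover $|\Psi(v)-\Psi(\tilde v)|_t\le C|v-\tilde v|_t$, and $\Psi(v)=v+O(k^{q+1})$ uniformly for real $v$ with $\|v\|_{q+1}$ bounded.

\smallskip
{\rm(b)} If $Q=I$, then uniformly for $u\in\A$,
\begin{equation}\label{lead}
b(u_t)=\bigl[c_qk^{2q+1}Df(u)u^{(2q+1)}+(P_h-I)KS(u)\bigr](t)+O(k^{2q+2}+\eps^{3/2}).
\end{equation}

{\rm(c)} Every numerical solution with $\|u_0\|\le R_0$ has the form $u_h(t)=\Psi(v)(t,0)$, $t>0$. The function $v$ is real, $\|v\|\le C$, $\|u_h(t)-v(t)\|\le Ck$, and
\begin{equation}\label{mod}
v'(t)=f(v)(t)+b(v_t)+\omega(t),\qquad\|\omega(t)\|\le C(e^{-c/k}+e^{-\gamma t}).
\end{equation}

{\rm(d)} If in addition $u_h$ is $\delta$-close to $\K$ after $t_*$, then
\begin{equation}\label{sharp}
\|\omega(t)\|\le C\bigl(e^{-2\pi\rho/k}+e^{-\gamma(t-t_*)}\bigr).
\end{equation}
For $\K=\A$, this holds for every solution in {\rm(c)}, with $t_*$ independent of $k$, $h$ and $u_0$.
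\end{thm}

We call $v'=f(v)+b(v_t)$ the \emph{modified equation}. The constants in \eqref{lead} begin with $c_0=1/2$ and $c_1=-1/72$. The position of the delays relative to the mesh does not appear in this leading term.

\begin{proof}
\step{Step 1. The change of variables.}
Choose a compact set $D_0\subset D$ that contains the values of all $u\in\K$ on a strip slightly wider than $|\im t|\le\rho$. Let $D_1$ be the union of the strip $|\im z|\le s_0/2$ and a compact neighbourhood of $D_0$ in $D$. The function $S$ is bounded and Lipschitz on $D_1$. We replace it, outside $D_1$, by a bounded Lipschitz extension to $\C$. This affects neither the equation nor the method.

Call a bounded positive weight $\varpi$ \emph{admissible} if $\varpi(t)\le e^{2\gamma|t-s|}\varpi(s)$ for all $t,s$, and consider the norms $\sup_t\varpi(t)\|g(t)\|$. Assume $2\gamma k\le1$. For nonincreasing weights, the map $g\mapsto Qf_h(\Pi g)$ has a Lipschitz constant $L_0$ that does not depend on $\gamma$, because $\tau\geq0$. Fix $\gamma=3L_0$. Let $L$ be a Lipschitz constant of this map and of $f$ for all admissible weights. Take $\Lambda\ge\max(1,2\gamma,100L)$. One more lower bound on $\Lambda$, independent of $k$ and $h$, is imposed in Step 4.

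For $v\in\B$, define $w=w(v)$ and $g=g(v)$ in $\B^\sharp$ by
\begin{equation}\label{w}
w=\N(g-\av g),\qquad g=Qf_h(\Pi(v+w)).
\end{equation}
By \eqref{MN}, this is a contraction for $w$ with constant $8L/\Lambda$. Note that $\av w=0$ and $w(0)=0$. Put
\[
\Psi(v)=\Pi(v+w),\qquad F(v)=\av g,\qquad\RR(v)=\M(g-\av g)|_{\theta=0}.
\]
For all admissible weights, $w$, $g$, $F$ and $\RR$ have Lipschitz constants at most $\frac12$, $\frac32L$, $\frac32L$ and $9L$. For nonincreasing weights, $F$ has Lipschitz constant at most $\gamma/2$. Also, $\N F$ and $\N(F+\RR)$ have Lipschitz constants at most $\frac12$. In particular, we can define $\Phi:\B\to\B$ by
\begin{equation}\label{Phi}
\Phi(z)=z+\N F(\Phi(z)).
\end{equation}

All these maps send real functions to real functions, and all except $\RR$ commute with the shifts. By the implicit function theorem, they are holomorphic near any point for which the arguments of $S$ stay at a positive distance from $\C\setminus D_1$. Being real and Lipschitz, they are therefore holomorphic on a tube $\|\im v\|<\delta_0$, with $\delta_0$ independent of $k$ and $h$.

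Let $y$ be given by Proposition \ref{p:y}. The equation $v+w(v)|_{\theta=0}=y$ has a unique solution $v$. It is real, $\|v\|\le2\|y\|$, and $u_h=\Psi(v)|_{\theta=0}$ for $t>0$. By \eqref{MN}, $w'=(I-\M)(g-\av g)$. Since $g|_{\theta=0}=Qf_h(\Pi y)$, we obtain the exact equation
\begin{equation}\label{exact}
v'=F(v)+\hat\omega,\qquad\hat\omega=\RR(v)+\omega_0 .
\end{equation}
Here $\omega_0=y'-Qf_h(\Pi y)$ is bounded and vanishes for $t>\tau_{max}+k$. In particular $\|v'\|\le C$ and $|\omega_0|_t\le Ce^{-\gamma t}$. Fix a bound $R$ for all these functions $v$ and for $\A$.

\step{Step 2. The size of $F-f$ on smooth functions.}
In this step $v$ is a general function in the tube. We repeatedly use the following observation. Let $X$ be holomorphic on a tube and commute with the shifts. Suppose that $X(v)=O(\lambda)$ whenever $\|v\|_i$ is bounded. By Cauchy's inequalities, its Fr\'echet derivatives with respect to $\|\cdot\|_i$ are then $O(\lambda)$ on such subsets of a thinner tube. Differentiating $\T_aX(v)=X(\T_av)$ gives
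\begin{equation}\label{cauchy}
\|X(v)\|_j=O(\lambda)\quad\text{whenever }\|v\|_{i+j}\text{ is bounded}.
\end{equation}
The tube is reduced only finitely many times.

If $\|v\|_{q+1}$ is bounded, then so is $\|f_h(v)\|_{q+1}$. The function $f_h(v)$ does not depend on $\theta$, so \eqref{w} gives
\[
\|g-f_h(v)\|\le L\|w\|+Ck^{q+1},\qquad\|w\|\le\frac8\Lambda\|g-f_h(v)\| .
\]
It follows that
\begin{equation}\label{first}
\|w\|+\|g-f_h(v)\|+\|\Psi(v)-v\|\le Ck^{q+1}.
\end{equation}
For a real Lipschitz function $v$, the same argument gives the bound $Ck$. This proves the assertions on $\Psi$ in (a) and on $u_h-v$ in (c).

Now let $\|v\|_{q+2}$ be bounded. By \eqref{cauchy}, $\|g-f_h(v)\|_1\le Ck^{q+1}$. Proposition \ref{p:trap} then improves \eqref{first} to $\|w\|\le Ck^{q+2}$. If $\|v\|_{2q+2}$ is bounded, \eqref{cauchy} gives $\|w\|_q\le Ck^{q+2}$. Since $\av w=0$, \eqref{mean1} yields
\[
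\|\av{\Pi w}\|\le Ck^{2q+2}.
\]
For $Q=I$, Taylor's formula, \eqref{first} and \eqref{mean2} now give
\begin{align}
F(v)&=f_h(v)+Df_h(v)\av{\Psi(v)-v}+O(k^{2q+2})\nonumber\\
&=f_h(v)+c_qk^{2q+1}Df_h(v)v^{(2q+1)}+O(k^{2q+2}).\label{Fexp}
\end{align}
Put $E=F-f$. For either choice of $Q$, the definition of $\eta_h$ shows that
\begin{equation}\label{E}
\|E(v)\|\le C\eps\quad\text{whenever }\|v\|_m\text{ is bounded}.
\end{equation}

\step{Step 3. A retarded equation without loss of derivatives.}
The function $E(v)$ depends on the future of $v$, and \eqref{E} requires smoothness. We remove both defects.

Let $\lambda=2\gamma+1$ and $\Gamma(v)=(\partial_t+\lambda)^{-1}(\lambda v+F(v))$, where the inverse is convolution with $e^{-\lambda a}1_{\{a>0\}}$. This map is Lipschitz for all admissible weights. It sends bounded functions to Lipschitz functions, and by \eqref{cauchy} each further application gains one derivative. By \eqref{E}, the map $\tilde E=E\circ\Gamma^{m+1}$ is $O(\eps)$ on bounded subsets of a tube in $\B$. By Cauchy's inequality, it has Lipschitz constant $C\eps$ in the supremum norm on the real ball of radius $R$. It also has Lipschitz constant $C$ for the weight $e^{-2\gamma|t|}$. For $v,\tilde v$ in this ball, change $v$ into $\tilde v$ first on $|t|\le\ell$ and then elsewhere. With $e^{-2\gamma\ell}=\eps$ we get
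\begin{equation}\label{Elip}
\|\tilde E(v)(0)-\tilde E(\tilde v)(0)\|\le C(\eps e^{\gamma\ell}+e^{-\gamma\ell})|v-\tilde v|_0\le C\eps^{1/2}|v-\tilde v|_0 .
\end{equation}

Let $\chi_R$ be pointwise truncation to $[-R,R]$. For a real history $\varphi$, define its continuation $\varphi^+$ by $\varphi^+=\chi_R\varphi$ for $t\le0$ and
\[
\varphi^+(t)=\chi_R\Bigl(\varphi(0)+\int_0^tF(\varphi^+)\,ds\Bigr),\qquad t>0 .
\]
The functions bounded by $R$ with this past form a complete metric space for the nonincreasing weight $\min(1,e^{-\gamma t})$. As $F$ has Lipschitz constant $\gamma/2$ for this weight, the equation is a contraction with constant $\frac12$. A change of $\varphi$ alone changes its right-hand side by at most $Ce^{\gamma t}|\varphi-\tilde\varphi|_-$. Hence $|\varphi^+-\tilde\varphi^+|_0\le C|\varphi-\tilde\varphi|_-$. We define
\[
b(\varphi)=\tilde E(\varphi^+)(0).
\]
The bounds on $b$ in (a) follow.

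Suppose that $v$ is real, $\|v\|\le R$ and $v'=F(v)+\hat\omega$ with $\hat\omega\in\B$. The same contraction, and the identity $v=\Gamma(v)+(\partial_t+\lambda)^{-1}\hat\omega$, give
\begin{equation}\label{consist}
|(v_t)^+-\T_tv|_0+|\Gamma^{m+1}(v)-v|_t\le C|\hat\omega|_t .
\end{equation}
The remainder in \eqref{mod} is $\omega(t)=\hat\omega(t)+E(v)(t)-b(v_t)$. Since $E$ and $\Gamma$ are Lipschitz, we conclude that
\begin{equation}\label{transfer}
\|\omega(t)\|\le C|\hat\omega|_t .
\end{equation}

To prove (b), let $u\in\A$. By \eqref{NF}, each of its time derivatives is bounded, uniformly on $\A$. We can apply \eqref{consist} with $\hat\omega=-E(u)=O(\eps)$. By \eqref{Elip}, $b(u_t)=\tilde E(u)(t)+O(\eps^{3/2})$. The function $\Gamma^{m+1}(u)-u$ is $O(\eps)$ and is bounded in $\|\cdot\|_{2m}$. By interpolation it is $O(\eps^{1/2})$ in $\|\cdot\|_m$. Hence \eqref{E} and Cauchy's inequality give $\tilde E(u)=E(u)+O(\eps^{3/2})$. Formula \eqref{lead} follows from \eqref{Fexp}, in which replacing $Df_h$ by $Df$ costs $O(k^{2q+1}\eta_h)$.

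\step{Step 4. The exponentially small remainder.}
We return to the function $v$ in \eqref{exact}. It is not analytic, but we can compare it with an analytic function. Let $v^\flat\in\B$ be real, to be chosen below, and put $z=\M v^\flat$ and $\tilde v=\Phi(z)$. From $v=\M v+\N v'$ and \eqref{Phi} we get
\[
v-\tilde v=\M(v-v^\flat)+\N\bigl[(F+\RR)(v)-(F+\RR)(\tilde v)\bigr]+\N(\RR(\tilde v)+\omega_0).
\]
In the norm $|\cdot|_t$, the middle term is absorbed by the left-hand side. Since $\RR$ is Lipschitz,
\begin{equation}\label{compare}
|\hat\omega|_t\le C\bigl(|v-v^\flat|_t+\|\RR(\tilde v)\|+e^{-\gamma t}\bigr).
\end{equation}
The map $a\mapsto z^a=z(\cdot+a)$ is entire and bounded on horizontal strips. For real $a$ we have $\T_ag(\tilde v)=g(\Phi(z^a))$. By Proposition \ref{p:trap}, it remains to find a strip on which the right-hand side is holomorphic in $a$.

For (c), take $v^\flat=v$. Then $z^a$ and $\Phi(z^a)$ lie in the tube of Step 1 for $|\im a|<\rho_0$, with a fixed $\rho_0>0$. So \eqref{trap}, \eqref{transfer} and \eqref{compare} give \eqref{mod} with $c=2\pi\rho_0$. The same reasoning applies to the identity $u=\M u+\N f(u)$ for $u\in\A$, with $f$ in place of $F$. It extends all these $u$ to a common strip, with bounded values in $|\im u|\le s_0/2$. Hence $\rho(\A)>0$.

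For (d), let $u^*\in\K$ be the solution that is close to $u_h$ around $t_*$. Put $v^\flat(t)=v(t)$ for $t\ge t_*$ and $v^\flat(t)=u^*(t-t_*)$ for $t<t_*$. Then $|v-v^\flat|_t\le Ce^{-\gamma(t-t_*)}$. For small $k$ and \emph{every} $t\in\R$, there is a $u\in\K$ with
\[
\|v^\flat(t+s)-u(s)\|\le2\delta\qquad\text{for }|s|\le1/(2\delta).
\]
For real $\sigma$ with $|\sigma|\le\rho$, it follows that
\begin{equation}\label{local}
\|z(t+i\sigma)-(\M u)(i\sigma)\|\le e^{\Lambda^2\rho^2/2}\Bigl(2\delta+2R\int_{|s|>1/(2\delta)}\kappa\,ds\Bigr).
\end{equation}
We choose $\delta$, depending on $\Lambda$, so that the right-hand side is at most $1/\Lambda$. By Cauchy's theorem, $(\M u)(i\sigma)=\int\kappa(s)u(i\sigma-s)\,ds$. As $u'$ is bounded on $|\im t|\le\rho$, uniformly on $\K$, this differs from $u(i\sigma)$ by $O(1/\Lambda)$.

Thus all values of $z^a$, $|\im a|\le\rho$, lie within $O(1/\Lambda)$ of $D_0$. By \eqref{w}, \eqref{Phi} and the Lipschitz bounds of Step 1, both $\Phi(z^a)-z^a$ and $w(\Phi(z^a))$ are $O(1/\Lambda)$. The constants in these three bounds do not depend on $\Lambda$. Finally, $\|\Pi z^a-z^a\|\le C_\Lambda k$. The arguments of $S$ in $g(\Phi(z^a))$ are the values of $\Psi(\Phi(z^a))$. They therefore lie within
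\[
C/\Lambda+C_\Lambda k
\]
of $D_0$. Fix $\Lambda$ large, then $\delta$ as above, and then take $k$ small. These values then stay at a positive distance from $\C\setminus D_1$.

Hence $g(\Phi(z^a))$ is holomorphic and uniformly bounded for $|\im a|<\rho$, and \eqref{trap} gives $\|\RR(\tilde v)\|\le Ce^{-2\pi\rho/k}$. Together with \eqref{transfer} and \eqref{compare}, this proves \eqref{sharp}. The last assertion of (d) is Proposition \ref{p:conv}(b).
\end{proof}

\section{Long-time accuracy for periodic solutions}\label{s:per}
Let $p$ be a nonconstant $T$-periodic solution of \eqref{NF}. Write $\rho(p)$ for the width of analyticity of the set of its shifts, and $\LL\xi=\xi'-Df(p)\xi$. We call $p$ \emph{linearly stable} if there are $C,\beta_0>0$ with the following property. If $\LL\xi=0$ for $t>s$, and $\xi$ has a real Borel history bounded by $1$ on $[s-\tau_{max},s]$, then for some $|a|\le C$,
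\begin{equation}\label{stab}
\|\xi(t)-ap'(t)\|\le Ce^{-\beta_0(t-s)},\qquad t\ge s .
\end{equation}
In other words, $1$ is a simple Floquet multiplier and the rest of the spectrum of the period map lies in a disc of radius less than $1$.

\begin{prop}\label{p:Z}
Let $p$ be linearly stable. For every real continuous $T$-periodic $g:\R\to Y$ there is a unique number $Z(g)$ for which
\begin{equation}\label{Z}
\LL\xi+Z(g)\,\LL(tp')=g
\end{equation}
has a $T$-periodic solution $\xi$. This solution can be chosen linear in $g$, with $\|\xi\|_1+|Z(g)|\le C\|g\|$.
\end{prop}
\begin{proof}
Let $\LL\zeta=g1_{[0,T)}$, with $\zeta=0$ for $t\le0$. By \eqref{stab}, $\zeta_0=\zeta-a1_{\{t\ge0\}}p'$ decays exponentially for one number $a$, which is linear and bounded in $g$. As $n\to\infty$, the functions $\sum_{j\ge-n}\zeta(t-jT)-a(n+1)p'(t)$ converge locally uniformly to
\[
X(t)=\sum_{j\in\mathbb Z}\zeta_0(t-jT)+a\lfloor t/T\rfloor p'(t).
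\]
Since $\LL p'=0$, we have $\LL X=g$. Take $Z(g)=a/T$ and $\xi=X-Z(g)tp'$, which is periodic.

For uniqueness, suppose that $\LL(\xi+\nu tp')=0$ with $\xi$ periodic. By \eqref{stab}, $\xi+\nu tp'$ is bounded for $t\geq0$, so $\nu=0$.
\end{proof}

The number $Z(g)$ is the mean phase response of the orbit to the input $g$.

\begin{thm}\label{t:per}
Assume {\rm(H1)} and {\rm(H2)}. Let $p$ be linearly stable and $0<\rho<\rho(p)$. Let $\W$ be a compact set of histories whose solutions approach the orbit of $p$ uniformly. There are $C,\beta>0$ such that, for small $k$ and $h$, there is a number $T_k$ with the following properties.

\smallskip
{\rm(a)} $|T_k-T|\le C\eps$. If $Q=I$, then
\begin{equation}\label{period}
\frac T{T_k}-1=c_qk^{2q+1}Z(p^{(2q+2)})+Z\bigl((P_h-I)KS(p)\bigr)+O(k^{2q+2}+\eps^{3/2}).
\end{equation}

{\rm(b)} There is a function $U(a,s)\in Y$ that is $T_k$-periodic and $C$-Lipschitz in $a$, is $1$-periodic in $s$, and satisfies
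\[
\|U(a,s)-p(aT/T_k)\|\le C(k^{q+1}+\eta_h).
\]
For every $u_0\in\W$ there is a phase $\sigma$ such that, for all $t>0$,
\begin{equation}\label{long}
\|u_h(t)-U(t+\sigma,t/k)\|\le C\bigl(e^{-\beta t}+(1+t)e^{-2\pi\rho/k}\bigr).
\end{equation}
\end{thm}

The quantities $T_k$, $U$ and $\sigma$ depend on both $k$ and $h$. For $Q=I$ and $\sigma'=\sigma T/T_k$, the theorem implies
\[
\|u_h(t)-p(t+\sigma')\|\le C\bigl(e^{-\beta t}+k^{q+1}+\eta_h+(k^{2q+1}+\eta_h)\,t\bigr).
\]
So the error of order $q+1$ does not accumulate.

\begin{proof}
Apply Theorem \ref{t:main} to the shifts of $p$, with a width $\rho'\in(\rho,\rho(p))$ and a bound $R_0$ for $\W$.

\step{Step 1. A periodic solution of the modified equation.}
We seek $P(t)=(p+\xi)((1+\nu)t)$, with $\xi$ of period $T$. In the variable $s=(1+\nu)t$, the modified equation becomes
\begin{equation}\label{fix}
\LL\xi+\nu\LL(sp')=b(p_s)+G(\xi,\nu),\qquad G(0,0)=0 .
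\end{equation}
Here we used that rescaling time multiplies the delays by $1+\nu$, and that
\[
\LL(sp')=p'+\int_\Omega J\,\tau\,\bigl(S'(p)p'\bigr)(s-\tau,x')\,dx' .
\]
Consider a ball $\|\xi\|_1+|\nu|\le C\eps$. The part of $G$ that does not involve $b$ has Lipschitz constant $O(\eps)$ from this ball into the continuous periodic functions. The history $(p+\xi)(s+(1+\nu)\,\cdot)$ is Lipschitz in $(\xi,\nu)$ for the norm $|\cdot|_-$. So the part that involves $b$ has Lipschitz constant $O(\eps^{1/2})$.

By Proposition \ref{p:Z} and the contraction principle, \eqref{fix} has a solution in such a ball, and
\[
\nu=Z\bigl(s\mapsto b(p_s)\bigr)+O(\eps^{3/2}).
\]
Put $T_k=T/(1+\nu)$. Since $Z(\LL p^{(2q+1)})=0$, we have $Z(Df(p)p^{(2q+1)})=Z(p^{(2q+2)})$. Now (a) follows from \eqref{lead}. The modified equation also shows that $P'$ is uniformly Lipschitz.

\step{Step 2. Contraction towards $P$.}
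Let $v$ and $\omega$ be as in \eqref{mod}, and put $\bar\omega(s)=\sup_{t\ge s}\|\omega(t)\|$. Let $\ell$ be large and $\delta_1$ small. Suppose that $d=|v_s-P_{s+\sigma}|_-$ and $\bar\omega(s)$ are at most $\delta_1$. Gr\"onwall's inequality gives
\begin{equation}\label{gron}
|v_t-P_{t+\sigma}|_-\le C_\ell(d+\bar\omega(s)),\qquad s\le t\le s+\ell .
\end{equation}
On $[s-\tau_{max},s+\ell]$, the function $P(\cdot+\sigma)$ is within $C_\ell\eps$, in $C^1$, of a shift $\tilde p$ of $p$. So on $[s,s+\ell]$ the difference $\xi=v-P(\cdot+\sigma)$ satisfies
\[
\|\xi'-Df(\tilde p)\xi\|\le C_\ell\Delta,\qquad\Delta=(\eps^{1/2}+\delta_1)d+\bar\omega(s).
\]
Compare $\xi$ with the solution of the linear equation that has the same history. By \eqref{stab} and Taylor's formula for $P$, there is a number $a$ with $|a|\le Cd$ such that
\[
\|v(t)-P(t+\sigma+a)\|\le Ce^{-\beta_0(t-s)}d+C_\ell\Delta,\qquad s\le t\le s+\ell .
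\]
For $t\le s$, the left-hand side is at most $Ce^{\gamma(s-t)}d$. Here $C$ does not depend on $\ell$. Choosing first $\ell$, and then $\delta_1$ and $\eps$, we obtain
\begin{equation}\label{contract}
|v_{s+\ell}-P_{s+\ell+\sigma+a}|_-\le Ce^{-\min(\beta_0,\gamma)\ell}d+C_\ell\Delta\le\tfrac12d+C_\ell\bar\omega(s).
\end{equation}

\step{Step 3. Iteration.}
By Proposition \ref{p:conv}(a) and Theorem \ref{t:main}(c), there is a fixed time $s_*$ at which $d\le\delta_1$ for some phase and $(1+C_\ell)\bar\omega(s_*)\le\delta_1/2$. This holds uniformly on $\W$ for small $k$ and $h$. Iterating \eqref{contract} at the times $s_j=s_*+j\ell$ gives phases $\sigma_j$ and distances $d_j$ with
\begin{equation}\label{iter}
d_j+|\sigma_{j+1}-\sigma_j|\le C(e^{-\beta s_j}+e^{-c/k}),
\end{equation}
where $0<\beta<\min(\gamma,\ell^{-1}\log2)$.

By \eqref{gron} and \eqref{iter}, $u_h$ is $\delta$-close to the shifts of $p$ after a fixed time, for small $k$ and $h$. Theorem \ref{t:main}(d) therefore applies, and \eqref{iter} holds with $c=2\pi\rho'$.

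Let $\sigma$ be the phase $\sigma_j$ at the first $s_j\ge2\pi\rho'/(\beta k)$. Sum the phase increments and use $k^{-1}e^{-2\pi\rho'/k}\le Ce^{-2\pi\rho/k}$. This gives
\[
|v-\T_\sigma P|_t\le C\bigl(e^{-\beta t}+(1+t)e^{-2\pi\rho/k}\bigr),\qquad t>0 .
\]
Define $U(a,s)=\Psi(\T_aP)(0,-ks)$. Since $\Psi$ commutes with the shifts, we have $\Psi(\T_\sigma P)(t,0)=U(t+\sigma,t/k)$. All assertions in (b) now follow from Theorem \ref{t:main}(a), because $P$ is within $C\eps$ of the smooth function $t\mapsto p(tT/T_k)$.
\end{proof}

\section{An example with an inhomogeneous kernel}\label{s:sharp}
We now show that the order $2q+1$ and the constant $2\pi$ are optimal. Take $\Omega=(0,2\pi)$, $\alpha=1$, $\tau=0$, $S=\arctan$, $D=\{|\im z|<1\}$ and $P_h=Q=I$. For real $\mu$, let
\[
J(x,x')=\frac1{2\pi}\re\Bigl[e^{-ix}\Bigl(3(1+i)e^{ix'}+\mu\sum_{n\ \mathrm{odd}}\frac{(-1)^{(n-1)/2}}{n^2}e^{inx'}\Bigr)\Bigr],
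\]
where the sum is over positive $n$. We use the identity
\[
\arctan\frac{2\varrho\cos\phi}{1-\varrho^2}=2\sum_{n\ \mathrm{odd}}\frac{(-1)^{(n-1)/2}}n\varrho^n\cos n\phi,\qquad0\le\varrho<1 .
\]
It shows that $u=\re(ze^{-ix})$ solves \eqref{NF} if
\begin{equation}\label{ode}
z'=-z+3(1+i)\zeta(z)+\mu\sum_{n\ \mathrm{odd}}\frac{\zeta(z)^n}{n^3},\qquad\zeta(z)=\frac z{1+\sqrt{1+|z|^2}} .
\end{equation}
On this plane, \eqref{dG} is the dG$(q)$ method for \eqref{ode}. The component of a solution of \eqref{NF} orthogonal to the plane decays like $e^{-t}$.

For $\mu=0$ there is a linearly stable periodic solution $p_0$, given by $z=\sqrt3e^{it}$. Its width of analyticity $\rho_*$ solves $\sqrt3\sinh\rho_*=1$, so $e^{-\rho_*}=3^{-1/2}$. For small $\mu$ it continues to a linearly stable periodic solution $p_\mu$. This solution attracts the annulus $\W=\{\,||z|-\sqrt3|\le\frac12\}$ uniformly. Continuous dependence in complex time gives $\liminf_{\mu\to0}\rho(p_\mu)\ge\rho_*$.

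If $\mu=0$ and the decay rate $\alpha$ is varied, the circular orbit has angular frequency $\alpha$. Differentiating in $\alpha$ and comparing with \eqref{Z} gives $Z(p_0)=-1$. Hence \eqref{period} reads
\[
T/T_k-1=|c_q|k^{2q+1}(1+o(1)),
\]
and the order $2q+1$ is attained.

\begin{thm}\label{t:sharp}
Let $q\ge0$ and $\lambda>1$. There are arbitrarily small real $\mu$, and $0<\rho<\rho(p_\mu)$, for which Theorem \ref{t:per}{\rm(b)} becomes false if $e^{-2\pi\rho/k}$ is replaced by $e^{-2\pi\lambda\rho/k}$. This holds for every choice of $C$, $\beta$, $U$ and periods $T_k\to T$.
\end{thm}

The proof of Theorem \ref{t:per} uses only the conclusions of Theorem \ref{t:main}. So the constant $2\pi$ cannot be increased in \eqref{sharp} either.

\begin{proof}
Choose $\rho<\rho_*<\rho_1<\lambda\rho$. We use the classical error estimates for dG$(q)$ applied to smooth ordinary differential equations on bounded intervals: the error is $O(k^{q+1})$ uniformly and $O(k^{2q+1})$ at the nodes \cite{DHT}.

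\step{Step 1. Periodic numerical solutions.}
Let $\Theta_N(z,T,\mu)$ be the result of $N$ steps of size $T/N$. Regard $z$ as a vector in $\R^2$ and complexify. Then $\Theta_N$ converges to the flow, uniformly on a complex neighbourhood of the set $|z|=\sqrt3$, $T=2\pi$, $\mu=0$. Since the cycle is hyperbolic, the map
\begin{equation}\label{return}
(R,T)\mapsto\Theta_N(Re^{i\phi},T,\mu)-Re^{i\phi}
\end{equation}
has a Lipschitz inverse near $(\sqrt3,2\pi)$. This holds uniformly for large $N$, real $\phi$ and complex $|\mu|<2\mu_0$, where $\mu_0$ can be taken arbitrarily small.

The zero $(R_N,\hat T_N)(\phi,\mu)$ of \eqref{return} is holomorphic in $\mu$. For $\mu=0$ it does not depend on $\phi$, by rotation symmetry. The functions
\[
a_N(\mu)=\frac1{2\pi\mu}\int_0^{2\pi}\hat T_N(\phi,\mu)e^{-iN\phi}\,d\phi
\]
are therefore holomorphic and uniformly bounded for $|\mu|<2\mu_0$.

\step{Step 2. The value at $\mu=0$.}
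We claim that, along even $N$,
\begin{equation}\label{aN}
|a_N(0)|^{1/N}\to3^{-1/2}=e^{-\rho_*}.
\end{equation}
Let $z_k$ be the periodic numerical solution for $\phi=\mu=0$, with $k=\hat T_N/N$. Let $\Xi_N$ be a unit vector orthogonal to the $R$-derivative of \eqref{return}. Let $\Xi$ be the backward dG solution of the adjoint equation along $z_k$, with final value $\Xi_N$. For the exact flow, this vector annihilates the stable Floquet direction, and so belongs to the periodic adjoint solution. With a suitable sign, the error estimates give
\[
\Xi(t)=\Xi_\infty e^{it}+O(k^{q+1}),\qquad|\Xi_\infty|=1 .
\]
Differentiate the equation for $(R_N,\hat T_N)$ in $\mu$, and take the inner product with $e^{i\phi}\Xi_N$. Discrete duality and rotation symmetry give
\[
\partial_\mu\hat T_N(\phi,0)=A_N\re\sum_{n\ \mathrm{odd}}\frac{e^{i(n-1)\phi}}{n^3}\int_0^{\hat T_N}\bar\Xi\,\zeta(z_k)^n\,dt,
\]
where $A_N$ has a finite nonzero limit. For even $N$ this yields
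\[
a_N(0)=\frac{A_N}{2(N+1)^3}\,\mathcal I_N,\qquad\mathcal I_N=\int_0^{\hat T_N}\bar\Xi\,\zeta(z_k)^{N+1}dt .
\]

{\bf Case $q=0$.} One step takes a zero of \eqref{return} to another such zero, at a new angle. By uniqueness, it therefore rotates the circle of radius $R_N$, and the angle is $2\pi/N$. Since $z_k$ is piecewise constant, $\zeta(z_k)^N=\zeta(R_N)^N$. Hence
\[
\mathcal I_N=\zeta(R_N)^N\bigl(2\pi\bar\Xi_\infty/\sqrt3+o(1)\bigr),
\]
which gives \eqref{aN}.

{\bf Case $q\ge1$.} We have $(R_N,\hat T_N)=(\sqrt3,2\pi)+O(k^{2q+1})$. On each step, the function $y$ of Proposition \ref{p:y} differs from $\sqrt3e^{it}$ by a nodal error plus $O(k\cdot k^{q+1})$. Hence $z_k=\Pi(\sqrt3e^{it})+O(k^{q+2})$. That is,
\[
z_k=\sqrt3e^{it}(1+\epsilon),\qquad\epsilon=-(ik)^{q+1}B_q^{(q)}(s)+O(k^{q+2}),
\]
where $s$ is the relative position of $t$ in its step. Expanding $\zeta$ gives
\[
\zeta(z_k)^{N+1}=3^{-(N+1)/2}e^{i(N+1)t}\Bigl(1+(N+1)\bigl(\tfrac12\re\epsilon+i\im\epsilon\bigr)+O(k^{2q})\Bigr).
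\]
Also $e^{iNt}=e^{2\pi is}+O(k^{2q})$, and $2q\ge q+1$. As $e^{2\pi is}$ has mean zero,
\[
3^{(N+1)/2}\,\mathcal I_N=c'k^q\int_0^1e^{2\pi is}B_q^{(q)}(s)\,ds+O(k^{q+1}),\qquad c'\ne0 .
\]
After $q$ integrations by parts, the integral is a nonzero multiple of $\int_0^1e^{2\pi is}s^q(1-s)^{q+1}ds$. The imaginary part of this number is
\[
\int_0^{1/2}\sin(2\pi s)\,s^q(1-s)^q(1-2s)\,ds>0 .
\]
This proves \eqref{aN}.

\step{Step 3. A consequence of the improved estimate.}
Take $\mu_0$ so small that, for real $|\mu|\le\mu_0$, we have $\rho<\rho(p_\mu)$ and the period $T$ of $p_\mu$ satisfies $2\pi\lambda\rho/T>\rho_1$. Suppose that the improved estimate holds for every real $\mu$ with $0<|\mu|\le\mu_0$. Fix such a $\mu$ and put
\[
k=\hat T_N(0,\mu)/N,\qquad E_N=e^{-2\pi\lambda\rho/k},\qquad\Delta_N=Nk-T_k .
\]
Then $\Delta_N\to0$. Apply the estimate to the periodic numerical solution at the times $jNk$. There are constants $j_0$ and $c''>0$ such that the points $p_\mu((\sigma+j\Delta_N)T/T_k)$, $j_0\le j\le c''/E_N$, all lie within distance $\frac12$ of one point. They advance in small steps and so cannot complete a circuit of the orbit. Hence $|\Delta_N|\le CE_N$.

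Choose $n$ with $e^{-\beta nk}\le E_N$ and $nk\le CN$. One step maps $\W$ into itself and moves points by $O(k)$. So the image of the circle $|z|=\sqrt3$ after $n$ steps winds once around the origin. It meets each ray $\arg z=\phi$, at a point close to the orbit. By the improved estimate, the Lipschitz bound on $U$ and the bound on $\Delta_N$, another $N$ steps move this point by at most $CNE_N$. The Lipschitz inverse of \eqref{return} gives
\[
|\hat T_N(\phi,\mu)-\hat T_N(0,\mu)|\le CNE_N\qquad\text{for all }\phi .
\]
Consequently
\begin{equation}\label{aNmu}
\limsup_{N\to\infty}N^{-1}\log|a_N(\mu)|\le-\rho_1\qquad\text{for real }0<|\mu|\le\mu_0 .
\end{equation}

\step{Step 4. The contradiction.}
The functions $\psi_N=N^{-1}\log|a_N/C|$ are subharmonic, and nonpositive for a large constant $C$. Consider the harmonic measures of the upper and lower halves of the disc $|\mu|<\mu_0$. Average them over starting points on a small circle $|\mu|=r_0$, and call the result $\mathfrak m$. This measure does not depend on $N$ and has no atoms. Its mass on $[-\mu_0,\mu_0]$ tends to $1$ as $r_0\to0$.

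Subharmonicity gives $\psi_N(0)\le\int_{[-\mu_0,\mu_0]}\psi_N\,d\mathfrak m$. By Fatou's lemma and \eqref{aNmu},
\[
\limsup_{N\to\infty}\psi_N(0)\le-\rho_1\,\mathfrak m([-\mu_0,\mu_0]).
\]
For small $r_0$ the right-hand side is less than $-\rho_*$. This contradicts \eqref{aN}.
\end{proof}

\section{Concluding remarks}
For an analytic firing rate and a constant time step, the dGcG method follows an autonomous retarded equation after a change of variables and a transient. The remainder is exponentially small, at a rate set by the width of analyticity of the exact solutions, and the constant in the exponent is optimal. With exact integration, the temporal perturbation and the resulting error in the period of a linearly stable oscillation have order $2q+1$ for every continuous delay function.

The modified equation constructed here has infinite, exponentially fading memory, and we have shown only that it is Lipschitz. We do not know whether the same accuracy is possible with bounded memory. Variable time steps and quadrature in space are not covered.

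\end{document}
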